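# A Single Memoryless Policy Matches Task Specialists in Multitask Continuous Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best return that one stationary policy can obtain on a distribution of continuous control tasks. This is the objective of the Diff-DAC architecture and of domain randomisation with feedforward networks. Such a policy has no task label, no memory and no clock, so it is usually expected to compromise between tasks. We prove that, for mechanical systems with an actuated joint, the lack of memory costs nothing in the limit of fast control. For any distribution over a compact family of dynamics, a feedforward policy can reproduce the behaviour of any history-dependent controller, even under small actuator and sensor noise. If the dynamics are analytic, the common policy attains in the limit the return of specialists that know their task. This requires neither an identifiability condition nor a bound on how much the tasks differ. For finitely many deterministic tasks, we also find the exact optimum at a fixed control period: sharing a policy costs only the regret of the first action.

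## I. Introduction

A robot controller is often trained on many simulated versions of the robot, with different masses and lengths, and then deployed without being told which version it faces. Valcarcel Macua et al. (2021) formulate this multitask reinforcement learning (MRL) problem as the search for one stationary policy with the highest average return. They propose Diff-DAC to solve it over a network of agents, and they compare the common policy with specialists trained on each task. The gap is small on Acrobot and large on Hopper. On cart-pole, the common policy even beats a method that learns one linear policy per task.

How much of the gap is forced by the use of a single policy? The usual argument says that some of it must be. If two tasks call for different actions in the same state, a policy that sees only the state has to compromise, whereas a recurrent policy can identify the task and adapt.

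Our aim is to show that this argument fails for mechanical systems. A policy influences which states are visited. By making small corrections to the motion of one joint, it can arrange that different histories lead to different states. The joint then serves as both clock and memory. The difficulty is that the policy must write to this memory through dynamics that it does not know, drawn from a continuum of possibilities.

### Related work

Valcarcel Macua et al. (2021, Prop. 2) identify the multitask optimum with the optimum of the Markov decision process (MDP) whose transition kernel is the average of the task kernels. That MDP redraws the task at every step, and its value is different in general. For example, suppose that task 1 moves from state 0 to state 1 and then to a sink, while task 2 moves from 0 to the sink and from 1 to a goal. Neither task reaches the goal from 0, but the averaged MDP does so with probability 1/4. The value of the multitask objective therefore remains to be determined.

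In finite MDPs, finding the best common policy is NP-hard, and memory can be strictly useful (Steimle et al., 2021). Work on domain randomisation accordingly relies on history-dependent policies, both in practice (Peng et al., 2018) and in theory (Chen et al., 2022). Yamin et al. (2026) study what an agent must remember when its domain is hidden.

The closest results come from control theory. Miller and Rossi (2001) and Miller (2006) obtain near-optimal quadratic cost for every plant in a finite or compact family of linear plants. Their controllers sample quickly and use both memory and a clock. Ho-Mock-Qai and Dayawansa (1999) use nonlinear state feedback for countable families, with stability rather than optimality as the goal. We are not aware of an earlier result showing that memoryless, time-invariant feedback can match adaptive control.

Several of our tools are known. Using the environment as memory is studied by Peshkin et al. (1999) and Martin et al. (2026), and signalling through the state goes back to Witsenhausen (1968). Our tracking law is a sampled boundary-layer sliding controller (Slotine and Sastry, 1983). Our identification experiment adapts the universal inputs of Sussmann (1979) and Sontag and Wang (2008). The result for finitely many tasks uses random binning (Gel'fand and Pinsker, 1980). We prove the versions that we need.

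### Contributions

1. We construct a memoryless policy that imitates any history-dependent controller on a continuum of unknown mechanical systems (Theorem 1). One actuated joint suffices.
2. We deduce that the value of memory vanishes with the control period. For analytic dynamics, the whole gap to the specialists vanishes (Theorem 2).
3. We give an exact formula for the optimum over finitely many deterministic tasks at a fixed control period (Theorem 3).
4. We show that the policy must in general be tuned to the control period. Every fixed Lipschitz policy can lose a constant amount (Proposition 1).

## II. Problem Formulation

In this section, we describe the tasks and the three optimal values that we compare.

A state $s=(q,v)$ consists of $n$ positions, each a real number or an angle, and $n$ velocities. Actions lie in $\mathbb A=[-1,1]^m$. Task $\theta\in\Theta$ has dynamics

$$\dot q=v,\qquad \dot v=F_\theta(s)+G_\theta(s)\,a. \tag{1}$$

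The task is drawn from a distribution $f$, and the initial state $s_0$ is drawn independently from $\mu$. All tasks share a bounded continuous reward $r$. The return of a control $a(\cdot)$ is

$$R(\theta,s_0,a(\cdot))=\int_0^\infty e^{-t}\,r(s(t),a(t))\,dt.$$

We write $x=q_1$ and $y=v_1$, and we make the following assumptions.

**Assumption 1.** The set $\Theta$ is a compact metric space. The maps $F$ and $G$ are continuous in $(\theta,s)$, and Lipschitz in $s$ on compact sets, uniformly in $\theta$. Over any bounded time interval, all trajectories from a compact set remain in a compact set.

**Assumption 2.** The first joint is actuated: $g_\theta(s)\triangleq[G_\theta(s)]_{11}>0$ everywhere.

**Assumption 3.** The initial velocity $y(0)$ is nonzero almost surely.

Assumption 1 allows infinite-dimensional families of tasks. Assumption 2 holds when $a_1$ is a force or torque applied to the first coordinate of a rigid-body system, because $g$ is then a diagonal entry of the inverse mass matrix. The other joints may be unactuated. Assumption 3 holds whenever $\mu$ has a density.

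A policy with *control period* $h$ selects an action at each time $ih$ and holds it. Each task then becomes an MDP with discount factor $\gamma=e^{-h}$, and $J_h(\pi)\triangleq\mathsf E[R]$ is the multitask objective of Valcarcel Macua et al. (2021). Replacing the reward of each step by $(1-\gamma)r(s_i,a_i)$ changes $J_h$ by $o(1)$ as $h\to0$, uniformly over policies.

We compare three values:

- $V_h^{\rm one}$ is the supremum of $J_h$ over stationary policies, which see only the current state.
- $V_h^{\rm mem}$ is the supremum of $J_h$ over policies that see the whole history, but not $\theta$.
- $V^{\rm spec}\triangleq\mathsf E[\sup_{a(\cdot)}R(\theta,s_0,a(\cdot))]$ is the value of specialists that know $\theta$ and act in continuous time.

Clearly $V_h^{\rm one}\le V_h^{\rm mem}\le V^{\rm spec}$.

These values are defined without noise, but our construction also tolerates *noise of level* $\xi$. By this we mean that each state is observed with an error of at most $h^2$, and each action is perturbed by at most $\xi$ and then clipped to $\mathbb A$. The two error sequences may have any joint law with $(\theta,s_0)$, fixed before the policy is chosen.

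## III. Storing Information in an Actuated Joint

In this section, we introduce the feedback law on which the construction rests.

Fix a compact set of states $\mathcal C$, on which $0<g_-\le g\le g_+$ for all tasks, and put $M=3g_+$. The joint obeys $\dot y=b+ga_1$, where $b$ collects the drift and the effect of the other actuators.

A *lane* is a twice continuously differentiable reference motion $X(t)$ for the joint. Its *dots* are the points $(X(t_i),\dot X(t_i))$ at times $t_i$ spaced $h$ apart. Following the lane exactly would take the *required input*

$$u=(\ddot X-b)/g,$$

which depends on the unknown task. At dot $i$, we use instead

$$a_1=-\operatorname{sat}(p+z),\qquad p=\frac{y-\dot X(t_i)}{Mh},\qquad z=\frac{x-X(t_i)}{Mh^{5/4}}, \tag{2}$$

where $\operatorname{sat}$ clips to $[-1,1]$.

**Lemma 1.** Fix $\kappa,B,\Lambda,\zeta>0$, and apply (2) at successive dots while the state stays in $\mathcal C$. Suppose that:

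- the other actuators are commanded with samples of $\Lambda$-Lipschitz signals;
- the required input for those signals is $\Lambda$-Lipschitz in time and satisfies $|u|\le1-\kappa$;
- the errors $e=x-X$ and $\dot e$ are initially at most $Bh$ in modulus.

Then the following hold for all sufficiently small $\xi$ and $h$.

*i)* At every step, $|e_i|\le|e_0|+2Mh^{5/4}$ and $\dot e_i=O(h^{3/4})$.

*ii)* After time $h^{1/8}$, we have $|p_i|\le\zeta$ and $|z_i+u(t_i)|\le\zeta$.

The conclusions at a given step use the hypotheses only up to that step.

*Proof:* See Appendix A.

The lemma has two uses. First, the small position error $z$ reveals the required input, so the policy can read information about the task from the current state. Second, the sampled joint stays much closer to its dots than their spacing. Two lanes can therefore cross in the $(x,y)$ plane while the neighbourhoods of their dots remain disjoint. The current state then identifies both the lane and the time.

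## IV. Architecture of the Common Policy

In this section, we build a memoryless policy that imitates a given controller $K$ with period $\Delta$,

$$a^K(t)=K_j\big(s^K(0),\dots,s^K(j\Delta)\big),\qquad j\Delta\le t<(j+1)\Delta,$$

where the maps $K_j$ are Borel. We fix a horizon $T$, which we may take to be a multiple of $\Delta$, and an accuracy $\eta\in(0,1/10)$.

A start-up rule first brings the joint onto a lane. That lane then splits into a tree of lanes, one for each possible history of rounded observations.

The construction makes several independent random choices. They are made once, independently of the task, the initial state and the noise. The constants

$$\kappa,\ \tau,\ \ell,\ \delta,\ \varepsilon,\ \rho,\ \zeta,\ \xi,\ h$$

are chosen in this order, each sufficiently small given the previous ones.

### A. Preliminary choices

Choose a compact set $\mathcal C_0$ with $\mu(\mathcal C_0)\ge1-\eta$ on which $|y|\ge2y_0>0$. Let the compact set $\mathcal C$ contain all trajectories from $\mathcal C_0$ up to time $T+1$, and put $Y=\max_{\mathcal C}|y|$.

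Apply the theorems of Lusin and Tietze to each $K_j$ with $j<T/\Delta$, using the law of its argument. This replaces the $K_j$ by continuous maps and changes the trajectory with probability at most $\eta$. We therefore assume that they are continuous.

Our goal is the bound

$$\sup_{t\le T}|s(t)-s^K(t)|+\int_0^T|a(t)-a^K(t)|\,dt\le\eta. \tag{3}$$

By uniform continuity, Grönwall's inequality and induction on $j$, there is $\eta'\in(0,1)$ such that the following condition implies (3) for all $\theta$ and all $s_0\in\mathcal C_0$.

> **(C)** For some $t_0\le\eta'$, the control on each interval $[t_0+j\Delta,\,t_0+(j+1)\Delta]$ with $j<T/\Delta$ is within $\eta'$ in $L^1$ of $K_j(\tilde s_0,\dots,\tilde s_j)$, where $|\tilde s_i-s(t_0+i\Delta)|\le\eta'$.

There may be no acceleration that every task can produce, so the start-up rule tries several. With the other actuators off, the accelerations available at $s_0$ form the interval $[b-g,b+g]$. Take a finite grid $\alpha_1,\dots,\alpha_L$ of spacing $g_-$ that covers the range of $b$ on $\Theta\times\mathcal C_0$. Shift it so that it avoids the atoms of the laws of $b\pm g$.

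Call $\alpha_j$ *feasible* if its required input $u_j=(\alpha_j-b)/g$ at $s_0$ satisfies $|u_j|<1$. At least one $\alpha_j$ is feasible. For small $\kappa$, outside an event of probability $\eta$,

$$\big||u_j|-1\big|\ge4\kappa\qquad\text{for all }j. \tag{4}$$

### B. Start-up rule

We describe the rule for $y>0$, where $x$ increases. Its mirror image is used for $y<0$. The other actuators are always off.

Divide the $x$ axis into periods of length $\ell$, with a uniformly random offset. If $x$ is an angle, let $\ell$ divide the circumference. Each period contains a block of $L$ adjacent strips of width $w=\eta\ell/L$. Outside the blocks, the action is zero.

In the $j$-th strip of a block, with left edge $x^\circ$, define

$$E=y^2/2-\alpha_j(x-x^\circ).$$

The lanes of this strip are the motions with constant acceleration $\alpha_j$, level $E\in\delta\mathbb Z$, and entry speed in $[y_0/2,2Y]$. We keep only the strips that meet $\mathcal C$, so there are finitely many lanes. For small $\ell$, the speed along each lane varies by a factor of at most $1+\eta$. The dots of each lane receive a uniformly random time offset in $[0,h)$.

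Let $E^\circ$ be the lane level nearest to $E$. In the first quarter of the strip, the action is

$$a_1=-\operatorname{sat}\!\big((E-E^\circ)/(MYh)\big).$$

In the rest of the strip, the action is (2), for the dot of that lane whose position is nearest to $x$.

### C. Trees of lanes

On each start-up lane, choose a *root* whose position is uniform in the third quarter of the strip. From the root we grow a tree of depth $T$, whose edges have duration $\tau$, a divisor of $\Delta$. The dots continue along every branch at spacing $h$.

The tree branches at the times $k\tau$, including $k=0$. Each outgoing edge carries a *label* $(\hat s,\hat u)$, which is a possible rounded value of $(s,-z)$. At level $k$, each coordinate is rounded by

$$c\mapsto\tau\lfloor c/\tau+U\rfloor,$$

with its own uniform shift $U\in[0,1)$. For angles, we use the largest mesh at most $\tau$ that divides the circumference. We keep only labels within distance one of $\mathcal C\times[-2,2]$, so the tree is finite.

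Consider an edge that starts at time $k\tau$, and let $j=\lfloor k\tau/\Delta\rfloor$. Its target action is

$$\bar a=(1-3\kappa)\,K_j(\tilde s_0,\dots,\tilde s_j),$$

where $\tilde s_i$ is the state label assigned at time $i\Delta$ on the path from the root. Along the edge, each of $a_2,\dots,a_m$ moves linearly towards its target, by $\sqrt\tau$ or by the remaining distance if that is smaller. The reference continues $(X,\dot X,\ddot X)$ from the preceding edge or start-up lane, with

$$X'''=\frac{g_-}{\tau}(\bar a_1-\hat u)+\varepsilon W. \tag{5}$$

Here $W$ is a Brownian motion indexed by the forest. It starts from zero at each root and has independent increments on disjoint segments.

The first term in (5) adjusts the acceleration until the required input equals the target. The second puts the lanes in general position.

### D. The policy

Put $d=2M\zeta h$. The *region* of a tree dot at time $t$ is the set of states with

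$$|x-X(t)|\le d,\qquad|y-\dot X(t)|\le d.$$

If the dot is less than $\rho$ after the start of its edge, we impose one more condition: the vector $(s,-z)$, with $z$ computed for this dot, must round to the label of the edge. This keeps sibling edges distinguishable while they separate.

If the observed state lies in exactly one region, the policy applies (2) for that dot, together with the prescribed values of the other actuators. Otherwise, it applies the start-up rule. The action is thus a function of the current observation alone.

## V. Optimality Analysis

In this section, we state the guarantee for this architecture and its consequences for the MRL problem.

**Theorem 1.** Let Assumptions 1–3 hold. For every history-dependent controller $K$, every $T<\infty$ and every $\eta>0$, there are $\xi,h_0>0$ with the following property. For each $h<h_0$ and each noise of level $\xi$, some deterministic stationary policy with period $h$ satisfies (3) with probability at least $1-\eta$. The policy can be taken to be a feedforward ReLU network.

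*Proof:* Appendix B gives the proof. We first show that the start-up rule captures the joint and that following the tree yields condition (C). We then show that, with high probability, the regions are disjoint and the trajectory always lies in the correct one. Finally, we fix the random choices and approximate the policy by a network.

The tolerated action noise does not shrink with $h$, and $O(\log(1/h))$ bits of each state coordinate suffice. Our next result determines the limiting value of the multitask objective.

**Theorem 2.** Under Assumptions 1–3,

$$\lim_{h\to0}V_h^{\rm one}=\lim_{h\to0}V_h^{\rm mem}=\sup_{\Delta>0}V_\Delta^{\rm mem}.$$

If, in addition, $F_\theta$ and $G_\theta$ are real analytic in $s$ for each $\theta$, then

$$\lim_{h\to0}V_h^{\rm one}=V^{\rm spec}.$$

*Proof:* See Appendix C.

No policy beats the specialist on any task. Hence, by Markov's inequality, one policy is nearly optimal on all but an arbitrarily small fraction of the tasks. The analytic case includes the rigid-body pendulum, cart-pole and acrobot with continuous inputs, for any compact range of positive masses and lengths.

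Diff-DAC is trained on finitely many tasks at a fixed control period. That problem has an exact solution, which needs no mechanical structure. Consider $N$ equally likely discrete-time tasks $s'=\Psi_k(s,a)$ with continuous dynamics, bounded continuous rewards and discount factor $\gamma<1$. Let $J_k$ be the expected return of task $k$, and let $Q_k^\star$ be its optimal action-value function.

**Theorem 3.** Suppose that no map $a\mapsto\Psi_k(s,a)$ is constant on a nonempty open set. Suppose also that, for $\mu$-almost every $s$, the states $\Psi_1(s,a),\dots,\Psi_N(s,a)$ are distinct for a dense set of actions. Then

$$\sup_{\pi\ \rm stationary}\ \frac1N\sum_{k=1}^NJ_k(\pi)=\mathsf E_\mu\Big[\max_{a\in\mathbb A}\frac1N\sum_{k=1}^NQ_k^\star(s_0,a)\Big]. \tag{6}$$

History-dependent policies have the same optimal value.

*Proof:* See Appendix D.

For an Euler discretisation of (1), both hypotheses follow from Assumption 2 if the pairs $(F_k(s),G_k(s))$ are distinct for $\mu$-almost every $s$. Formula (6) says that the multitask optimum is obtained by averaging the specialists' critics once, at the initial state.

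Finally, the dependence of the policy on $h$ in Theorems 1 and 2 cannot be removed.

**Proposition 1.** There is a pair of analytic tasks satisfying Assumptions 1–3 for which every locally Lipschitz deterministic policy satisfies

$$\limsup_{h\to0}J_h(\pi)\le V^{\rm spec}-1/5.$$

*Proof:* See Appendix E.

## VI. Conclusions

We studied the price of using one stationary policy for a distribution of tasks. For mechanical systems under fast control, such a policy can imitate any adaptive controller, and for analyt dynamics it matches the specialists. For finitely many distinguishable deterministic tasks, the price is exactly the regret of the first action. In these settings, a large persistent gap cannot be attributed to the absence of memory alone.

These results describe what a policy can achieve. We prove no rate in $h$, the networks may be very large, and we do not claim that gradient training finds them. Discontinuous contact dynamics and large noise are also outside our assumptions.

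## Appendix: Proofs

### A. Proof of Lemma 1

Write $o(1)$ for quantities that vanish uniformly as $\xi,h\to0$. Compute $p_i$ and $z_i$ from the true state, and put $\sigma_i=p_i+z_i$ and $u_i=u(t_i)$. During step $i$,

$$\ddot e=g\,\big(-\operatorname{sat}\sigma_i-u_i+o(1)\big).$$

The last term covers both noises, the holding of the other actuators, and the variation of $u$ within the step. Integrating once and twice gives

$$p_{i+1}=p_i+c_i\big(-\operatorname{sat}\sigma_i-u_i+o(1)\big),$$

$$z_{i+1}=z_i+h^{3/4}\Big[p_i+c_i'\big(-\operatorname{sat}\sigma_i-u_i+o(1)\big)\Big],$$

with $g_-/M\le c_i\le1/3$ and $0\le c_i'\le1/6$.

We show by induction that $|p_i|\le3(1+B/M)h^{-1/4}$. While this bound holds, $z$ changes by $O(h^{1/2})$ per step, so

$$\sigma_{i+1}=\sigma_i+c_i\big(-\operatorname{sat}\sigma_i-u_i+o(1)\big). \tag{7}$$

Take $\xi$ and $h$ small enough that the error terms are at most $\kappa/2$. If $|\sigma_i|>1$, then $|\sigma_i|$ decreases by at least $g_-\kappa/(2M)$ without changing sign. If $|\sigma_i|\le1$, then $\sigma_{i+1}$ is a convex combination of points of $[-1,1]$.

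Thus $\sigma$ enters $[-1,1]$ within $O(h^{-1/4})$ steps and stays there. During those steps, $z$ changes by $O(h^{1/4})$. Afterwards,

$$z_{i+1}=(1-h^{3/4})z_i+h^{3/4}\Big[\sigma_i+c_i'\big(-\sigma_i-u_i+o(1)\big)\Big], \tag{8}$$

where the bracket has modulus at most two. At all steps we therefore have

$$|z_i|\le|z_0|+2,\qquad|\sigma_i|\le\max(|\sigma_0|,1).$$

Since $p_i=\sigma_i-z_i$, these bounds close the induction and prove *i)*.

Once $|\sigma_i|\le1$, equation (7) gives

$$\sigma_{i+1}+u_{i+1}=(1-c_i)(\sigma_i+u_i)+o(1).$$

After $O(\log(1/h))$ further steps, $\sigma_i+u_i=o(1)$, and the bracket in (8) equals $-u_i+o(1)$. Recursion (8) is an exponential average with time constant $h^{1/4}$. Since $u$ is Lipschitz and $z_0=O(h^{-1/4})$, it follows that $z_i+u_i=o(1)$ after time $h^{1/8}$. Then $p_i=\sigma_i-z_i=o(1)$ as well. ∎

### B. Proof of Theorem 1

Define the *intended trajectory* as follows. It uses the start-up rule until it reaches the root of its lane in the first strip with a feasible acceleration. It then applies (2) at successive dots of the tree. At each branching, it takes the edge whose label is the rounded observation of $(s,-z)$ at the last dot strictly before the branching.

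Probabilities below are over the task, the initial state, the noise and the construction. We will discard events whose total probability is at most an absolute constant times $\eta$. We first discard the exceptional events of Section IV-A. By symmetry, assume $y(0)>0$.

**Step 1: the joint is captured.** With probability $1-\eta$, the initial position lies outside the blocks. For small $\ell$, the trajectory then crosses the next block within time $\ell/y_0\le\eta'$, keeping $y\ge y_0$. During this time, each $u_j$ stays within $\kappa$ of its initial value. By (4), we have $|u_j|\le1-3\kappa$ in a feasible strip and $|u_j|\ge1+3\kappa$ in any other strip. In the $j$-th strip,

$$\dot E=yg\,\big(a_1-u_j+O(\xi)\big). \tag{9}$$

Consider the first feasible strip. In its first quarter, (9) shows that $(E-E^\circ)/(MYh)$ obeys a recursion of the form (7), with coefficients in $[y_0g_-/(MY),1/3]$. Hence $E$ moves towards the level selected first, and it comes within $MYh$ of that level in time $O(\delta)$. For small $\delta$, this happens within the first quarter.

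The dots of this lane have not yet influenced the trajectory, so their offset is still uniform. Let $y_*$ be the velocity at the first sample in the second quarter. With probability at least $1-4\eta-o(1)$, the nearest dot satisfies

$$|e_0|\le(1/2-2\eta)hy_*.$$

Also $\dot e_0=O(h)$, because $E-E^\circ=O(h)$.

Along the lane, half the distance in $x$ between successive dots is at least $(1/2-\eta)hy_*$. By Lemma 1*i)* and induction, the start-up rule therefore selects successive dots of this same lane. The root is at least a quarter of a strip ahead. For small $h$, Lemma 1*ii)* applies before it is reached.

**Step 2: the intended trajectory imitates $K$.** Choose $\varepsilon$ so that, with probability at least $1-\eta$,

$$\varepsilon|W|\le\min(1,g_-/4)\quad\text{on the whole forest}. \tag{10}$$

We argue by induction over edges. Let $u_k$ and $g_k$ be the values of $u$ and $g$ at the start of edge $k$. Lemma 1 and the rounding rule give $|\hat u-u_k|\le2\tau$.

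Along the edge, $b$ changes by $O(\sqrt\tau)$ and $g$ by $O(\tau)$. After a fraction $\vartheta$ of the edge, (5) therefore gives

$$u=u_k+\vartheta\,\frac{g_-}{g_k}(\bar a_1-u_k)+O(\sqrt\tau). \tag{11}$$

The implied constant depends only on the dynamics and on $\mathcal C$.

Let $I=[-1+3\kappa,1-3\kappa]$, which contains $u_0$ and every target $\bar a_1$. By (11),

$$\operatorname{dist}(u_{k+1},I)\le(1-g_-/g_+)\operatorname{dist}(u_k,I)+O(\sqrt\tau).$$

Thus $u$ stays within $O(\sqrt\tau)$ of $I$, and $|u|\le1-\kappa$ for small $\tau$. Moreover, $u$ and the other actuator signals are Lipschitz, with a constant that is fixed once $\tau$ is fixed. Lemma 1 continues to apply, which closes the induction.

While the target is constant, (11) also shows that $u_k$ converges geometrically to within $O(\sqrt\tau)$ of it. The applied input $a_1$ is within $2\zeta+o(1)$ of $u$. The other actuators reach their targets in time $O(\sqrt\tau)$. On each interval of length $\Delta$, the $L^1$ error relative to $K_j$ is therefore

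$$O(\kappa+\sqrt\tau+\zeta)+o(1).$$

The state labels have error $O(\tau)$. Hence condition (C) holds, and so does (3).

**Step 3: the regions are disjoint.** Take a point of the forest at depth $t\ge\rho$. Condition on all the randomness except the Brownian increments on the segment of length $\rho$ preceding that point. Their contribution to $(X(t),\dot X(t))$ is

$$\varepsilon\int_{t-\rho}^t\Big(\frac{(t-t')^3}{6},\ \frac{(t-t')^2}{2}\Big)\,dW(t'). \tag{12}$$

This is a nondegenerate Gaussian vector. Its density has a bound independent of $h$ and $\zeta$, also when $x$ is an angle. In the same way, $(\dot X,\ddot X)$ has a bounded density away from the roots.

Almost surely, $\dot X\ne0$ at every branching point. Also, almost surely $(\dot X,\ddot X)$ never vanishes. This is clear near a root. Away from the roots, suppose that the pair has Lipschitz constant at most $\Lambda$. A zero forces it to lie within $\Lambda/k$ of the origin at one of $O(k)$ equally spaced points. That event has probability $O(\Lambda^2/k)$. Let $k\to\infty$ and then $\Lambda\to\infty$.

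The lanes do not depend on $h$. We can therefore fix $c_0>0$, before choosing $\rho$, such that with probability at least $1-\eta$,

$$|\dot X|+|\ddot X|\ge c_0\ \text{ everywhere},\qquad|\dot X|\ge c_0\ \text{ at branching points}.$$

Under (10), the first three derivatives of $X$ have a deterministic bound $A$. Take $\rho<\min(\tau,1)$ with $\rho A\le c_0/4$. Two distinct tree dots fall into one of four cases.

*a) One dot is at least $\rho$ beyond their last common point, or they lie in different trees and one has depth at least $\rho$.* The increments in (12) move that dot and leave the other fixed. The probability that their regions meet is thus $O(d^2)$. There are $O(h^{-2})$ pairs, so the total probability is $O(\zeta^2)$. This is at most $\eta$ for small $\zeta$.

*b) They lie in different trees, both at depth less than $\rho$.* Distinct roots lie in different strips, in different half-planes or on different levels of $E$. Their distance in the $(x,y)$ plane has a deterministic positive lower bound. The regions are therefore disjoint for small $\rho$ and $h$.

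*c) They lie on one branch, less than $\rho$ apart.* Between them, either $\dot X$ or $\ddot X$ keeps its sign and has modulus at least $c_0/4$. One coordinate of the dots then differs by at least $c_0h/4$. This exceeds $2d$ for small $\zeta$.

*d) They lie on sibling edges, both less than $\rho$ after the branching.* If the state labels differ, the regions are disjoint by definition. Otherwise, the edges have the same target. Denote their references by $X_1,X_2$, with input labels $\hat u_1<\hat u_2$.

By (5) and (10), the difference $D=X_1-X_2$ has positive third derivative. It vanishes at the branching together with its first two derivatives. Hence $0\le D\le\rho\dot D$ during the following time $\rho$.

Suppose that some state lies in both regions, whose dot times are $t_1$ and $t_2$. Comparing positions and then velocities gives

$$\frac{c_0}{2}|t_1-t_2|\le D(t_1)+2d,\qquad\dot D(t_1)\le A|t_1-t_2|+2d.$$

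Together, these yield $|t_1-t_2|\le16d/c_0$, which is less than $h$ for small $\zeta$. Thus $t_1=t_2$.

Since $D\ge0$, the value of $-z$ computed for the first dot is at least the value computed for the second. Rounding is monotone, so $\hat u_1\ge\hat u_2$. This is a contradiction.

**Step 4: the policy generates the intended trajectory.** We first check that the trajectory meets no region before its root. The trajectory generated by the start-up rule alone is independent of $W$ and of the roots. By (12), its $O(1/h)$ observations meet a region of depth at least $\rho$ with probability $O(\zeta^2)$.

Every other region lies within $O(\rho)$ of a root in the $(x,y)$ plane, and hence inside that root's strip. There are two kinds of strip to consider.

- In an infeasible strip, (9) shows that $E$ is monotone, with speed bounded below. The trajectory is therefore within $O(\rho)$ of a given lane only over an interval of positions of length $O(\rho)$. Each root is independent of this trajectory and uniform along a quarter of the strip. So the probability of approaching any root that closely is $O(\rho)$.
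- In the first feasible strip, the trajectory stays within $o(1)$ of its own lane from the second quarter onwards. It therefore avoids the other roots. Before its own root, it is within $d$ of a dot that precedes every dot of depth less than $\rho$ by at least $y_0h/4$ in position. This exceeds $2d$ for small $\zeta$.

After the root, Lemma 1*ii)* places each observation within $d$ of its intended dot in both $x$ and $y$. It remains to check the label condition.

During the time $\rho$ after a branching, the observed vector $(s,-z)$ stays within $O(\rho+\zeta)$ of the value that selected the edge. That value is independent of the rounding shifts at the current level. Its label therefore changes with probability $O(\rho+\zeta)$. The number of levels is fixed before $\rho$ and $\zeta$.

All failure probabilities in this step can thus be made smaller than $\eta$. On the remaining event, Step 3 and induction on the sampling time show that the memoryless policy takes exactly the intended actions.

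**Step 5: a fixed network.** By averaging, some realisation of the construction fails with probability $O(\eta)$ over the task, the initial state and the noise. Fix that realisation and $h$.

Only finitely many observations occur before time $T$. Apply the theorems of Lusin and Tietze to the policy, using the sum of the laws of these observations. This gives a continuous policy that generates the same trajectory except with probability $\eta$.

ReLU networks with clipped outputs approximate this continuous policy uniformly on a compact neighbourhood of $\mathcal C$. Over finitely many steps, their states and actions converge uniformly to those of the continuous policy. Rescaling $\eta$ completes the proof. ∎

### C. Proof of Theorem 2

By fixing its random seed, we may take a nearly optimal history-dependent policy to be deterministic. The reward is bounded, and it is uniformly continuous on compact sets. Applying Theorem 1 without noise, with large $T$ and small $\eta$, gives

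$$\liminf_{h\to0}V_h^{\rm one}\ge V_\Delta^{\rm mem}\qquad\text{for every }\Delta.$$

Since $V_h^{\rm one}\le V_h^{\rm mem}\le\sup_\Delta V_\Delta^{\rm mem}$, the first assertion follows.

For the analytic case, we construct an arbitrarily short *probe* with the following property: two tasks that respond identically to it from $s_0$ respond identically to every control from $s_0$.

A *word* is a finite sequence of rational actions with positive rational durations that sum to one. Let $w_1,w_2,\dots$ list every word infinitely often. Choose a small $\epsilon_1<1/2$ and put $\epsilon_{j+1}=\epsilon_j^{\,j+1}$. The probe plays $w_j$, rescaled to duration $\epsilon_j$, on the interval

$$\Big[\sum_{i>j}\epsilon_i,\ \sum_{i\ge j}\epsilon_i\Big].$$

Its total duration is at most $2\epsilon_1$.

Let $\Phi_\theta(s,w,t)$ be the state reached from $s$ under the word $w$ rescaled to duration $t$, with angles lifted to the real line. Suppose that $\theta$ and $\theta'$ have the same probe trajectory. For a fixed word, the function

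$$\psi(t)=\Phi_\theta(s_0,w,t)-\Phi_{\theta'}(s_0,w,t)$$

is analytic on an open interval containing $[0,\infty)$.

The $j$-th piece of the probe starts within $O(\epsilon_{j+1})$ of $s_0$, and the two tasks agree at both of its ends. Whenever $w_j=w$, Lipschitz dependence on the initial state gives

$$\psi(\epsilon_j)=O(\epsilon_j^{\,j+1}),$$

with a constant independent of $j$. This holds for infinitely many $j$, so every Taylor coefficient of $\psi$ at zero vanishes. Hence $\psi\equiv0$. Rescaled words are dense among controls in $L^1$ on each bounded interval, so the probe has the required property.

Now fix $\eta>0$ and a compact set $\mathcal C_0$ of initial states. The returns are equicontinuous on $\Theta\times\mathcal C_0$, uniformly over controls. For a sufficiently short probe, there is therefore a finite set $\mathcal U$ of controls, all beginning with the probe, that contains an $\eta$-optimal control for every $(\theta,s_0)\in\Theta\times\mathcal C_0$.

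Define a history-dependent policy with period $\Delta$ as follows. It plays the probe, averaged over each period. It then chooses $\hat\theta$ in a finite $\Delta$-net of $\Theta$ to minimise the largest discrepancy between its observations and the probe trajectory of $\hat\theta$. It continues with the period averages of the best control in $\mathcal U$ for $(\hat\theta,s_0)$.

As $\Delta\to0$, the averaged controls converge locally in $L^1$, and the minimal discrepancy tends to zero. Every limit point of $\hat\theta$ thus has the same probe trajectory as $\theta$, and hence the same returns from $s_0$. The policy is therefore asymptotically $\eta$-optimal for each $(\theta,s_0)\in\Theta\times\mathcal C_0$.

Apply Fatou's lemma, and then let $\eta\to0$ and $\mu(\mathcal C_0)\to1$. This gives $\sup_\Delta V_\Delta^{\rm mem}=V^{\rm spec}$. ∎

### D. Proof of Theorem 3

Given $s_0$, the first action of any policy is independent of the task. The right-hand side of (6) is therefore an upper bound, also for history-dependent policies.

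For the lower bound, note that each $Q_k^\star$ is bounded and continuous, because the Bellman operator is a contraction on such functions. Put $\overline Q=N^{-1}\sum_kQ_k^\star$. Fix $\eta\in(0,1)$, a horizon of $H$ steps, and a countable dense list of actions.

Partition the state space into cells of diameter at most $\delta$. Colour the cells independently, using colour $0$ with probability $1-\eta$ and each of the colours $1,\dots,N$ with probability $\eta/N$. Define a stationary policy as follows.

- At a state $s$ of colour $k\ge1$, take the first listed action whose $Q_k^\star$ value is strictly within $\eta$ of the maximum and for which $\Psi_k(s,a)$ has colour $k$.
- At a state $s$ of colour $0$, take the first listed action whose $\overline Q$ value is strictly within $\eta$ of the maximum and for which $\Psi_k(s,a)$ has colour $k$ for every $k$.

If no action qualifies, take the first action in the list.

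Fix an $s_0$ satisfying the distinctness hypothesis. First suppose that independent colours are assigned to the individual states reachable from $s_0$ by listed actions. There are countably many such states.

The first hypothesis says that the preimage of any point under $\Psi_k(s,\cdot)$ is closed and nowhere dense. The near-optimal actions form a nonempty open set. In a search of the first kind, we can therefore select infinitely many listed near-optimal actions with distinct successors.

In the search of the second kind at $s_0$, the actions with $N$ distinct successors form a dense open set. We can therefore select infinitely many listed near-optimal actions whose $N$ successors are distinct from one another and from those of all earlier selections.

In either search, the selected actions succeed independently, each with probability at least $(\eta/N)^N$. Thus, almost surely, all these searches terminate.

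With probability $1-\eta$, the state $s_0$ has colour $0$. Task $k$ then has colour $k$ at every later step. On this event, the first $H$ steps of all tasks inspect only finitely many states. Hence there is a deterministic finite set that contains all inspected states, with successful searches, with probability at least $1-2\eta$.

For small $\delta$, the points of that set lie in distinct cells. Their cell colours have the same law as the independent colours just considered. On the successful event, telescoping the Bellman equations bounds the average return below by

$$\max_a\overline Q(s_0,a)-\frac{\eta}{1-\gamma}-O(\gamma^H).$$

Integrate over $s_0$, apply Fatou's lemma as $\delta\to0$, and fix a colouring that does at least as well as the average. Letting $\eta\to0$ and $H\to\infty$ proves (6). ∎

### E. Proof of Proposition 1

Take $\dot x=y$ and $\dot y=\theta+a$, with $\theta=\pm1/2$ equally likely and $s_0=(0,Y)$. Let $\phi$ be $y-Y$ clipped to $[-Y,Y]$, and put $r=a\phi-\phi^2/2$.

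Up to time $T=Y/2$, every trajectory has $y>0$ and no clipping occurs. Substituting $a=\dot\phi-\theta$ and integrating by parts shows that the average return is

$$\frac14\int_0^Te^{-t}\big(x_-(t)-x_+(t)\big)\,dt+O(Y^2e^{-Y/2}), \tag{13}$$

uniformly over controls. The subscripts indicate the sign of $\theta$.

Specialists can use $a=-2\theta$. Then $x_--x_+=t^2/2$, and (13) tends to $1/4$ as $Y\to\infty$.

Now fix a locally Lipschitz policy $\pi$. As $h\to0$, its trajectories converge to those of the continuous-time closed loop. Up to time $T$, these are graphs over $x$ that solve

$$\frac{dy}{dx}=\frac{\theta+\pi(x,y)}{y}.$$

The comparison principle gives $y_+(x)\ge y_-(x)$, and hence $x_+(t)\ge x_-(t)$. The integral in (13) is therefore nonpositive. Taking $Y$ large enough proves the claim. ∎
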